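# Minimax Regret for Bayesian Optimisation with Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential maximisation of $\mathbb E[f(x)|u]$ when neither the objective $f$ nor the law of the observed state $x$ given the control $u$ is known. In the regret bounds of Chowdhury, Oliveira and Ramos (2020), and in those of the best kernel bandit algorithms, the observation noise multiplies the information gain of the control kernel. We give an algorithm that separates the two. The noise multiplies only a capacity of the unknown conditional distribution, while the control kernel is charged according to the unknown variance of the states. For every pair of Matérn kernels we prove a lower bound that matches the worst-case regret up to logarithmic factors. We also prove polynomial separations from all algorithms that ignore the states.

## 1 INTRODUCTION

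In many optimisation problems a decision affects the reward only through a random intermediate state. A motor command determines a distribution over positions, for example, and a simulator parameter determines a distribution over outputs. Conditional mean embeddings (Song et al., 2009) represent such distributions in a reproducing kernel Hilbert space (RKHS), where the expected reward becomes an inner product.

Chowdhury et al. (2020) proposed learning the embedding and the objective together. Let $b$ bound the norm of the objective and let $\sigma$ be the noise level. Let $\gamma_{k,n}$ and $\gamma_{c,n}$ be the information gains of the state and control kernels. Their strongest regret bound after $n$ rounds (Theorem 7, which refines their Theorem 4) is

$$O\big(\sigma\sqrt{\gamma_{k,n}\gamma_{c,n}\,n}+b\,\gamma_{c,n}\sqrt n\big).\tag{1}$$

Alternatively, one can discard the states and run an optimal kernel bandit algorithm, which gives

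$$\tilde O\big((b+\sigma)\sqrt{\gamma_{c,n}\,n}\big).\tag{2}$$

Both bounds pay for the noise at the complexity of the control space, however simple the state space is. We make the following contributions:

- We give an algorithm, CME-PE, whose regret (Theorem 5) is
$$\tilde O\big((b+\sigma)\sqrt{\Gamma_n n}+b\sqrt{\gamma_{c,n}\,n}\big)$$
for Hölder control kernels on bounded domains. Up to a logarithmic term, $\Gamma_n\le\min\{\gamma_{k,n},\gamma_{c,n}\}$, and $\Gamma_n$ can be logarithmic when both gains are polynomial. The second term shrinks with the variance of the states, which need not be known. Without the Hölder condition the theorem still recovers (1).
- We determine the minimax regret, up to logarithmic factors and jointly in $n$, $b$ and $\sigma$, for every pair of Matérn kernels (Corollary 7 and Theorem 10).
- We show that algorithms which ignore the states can be polynomially worse, even when $b$ and $\sigma$ are fixed.

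## 2 RELATED WORK

The rate (2) is attained by the elimination methods of Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022). We adopt their principle of keeping the design independent of the noise within each phase. Iwazaki and Takeno (2025) optimise the dependence on the norm and the noise level, and Ma and Scarlett (2026) show that (2) is nearly optimal for general kernels when only rewards are observed. Concentration for operators and Hilbert-valued martingales under dependent data is studied by Oliveira (2026) and Janz (2026). Hu and Simchi-Levi (2026) show that the confidence widths behind bounds such as (1) cannot be narrowed in general.

Intermediate observations also appear in composite optimisation (Astudillo and Frazier, 2019) and noise-free cascades (Li and Scarlett, 2024). In finite problems, Eldowa et al. (2024) bound regret by a chi-squared capacity when the state distributions are known. Our capacity is a kernel-regularised version of theirs, related to the dependence measure of Fukumizu et al. (2008). For unknown distributions, Liu et al. (2024) show that the worst-case black-box rate cannot be improved for bounded rewards, and Abouei et al. (2026) give asymptotically optimal best-arm identification. To our knowledge, no earlier work separates the two costs for kernel models or identifies the resulting minimax rate.

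## 3 PROBLEM STATEMENT

In round $t\le n$, where $n\ge2$ is known, the learner selects $u_t\in\mathcal U\subset\mathbb R^d$. It observes a state $x_t\in\mathcal X\subset\mathbb R^D$ and a reward $y_t=f(x_t)+\zeta_t$. Given the past and $u_t$, the state has law $P_{u_t}$. Given the past, $u_t$ and $x_t$, the noise $\zeta_t$ is $\sigma$-sub-Gaussian. With $g(u)=\int f\,dP_u$, the regret is $R_n=\sum_{t\le n}(\sup g-g(u_t))$. Our assumptions are those of Chowdhury et al. (2020).

**Regularity assumptions:** The kernels $k$ on $\mathcal X$ and $c$ on $\mathcal U$ are continuous and at most one on the diagonal. Their RKHSs are $\mathcal H_k,\mathcal H_c$, with feature maps $\phi_k,\phi_c$. The objective satisfies $\|f\|_k\le b$.

**Distribution assumptions:** The embedding $\vartheta(u)=\int\phi_k\,dP_u$ equals $\Theta\phi_c(u)$ for an operator with $\|\Theta\|_{\rm op}\le B$. Equivalently, $(Ph)(u)=\int h\,dP_u$ satisfies $\|Ph\|_c\le B\|h\|_k$ for all $h\in\mathcal H_k$.

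The learner knows $b$, $B$ and $\sigma$. It does not know the *state variance*

$$v=\sup_u v(u),\qquad v(u)=\mathbb E_{x\sim P_u}\|\phi_k(x)-\vartheta(u)\|_k^2\le1 .$$

## 4 ALGORITHM DESIGN

We use two standard identities. For vectors $h,h_1,\dots,h_m$ in a Hilbert space and $\eta>0$, put $V_i=\eta I+\sum_{j\le i}h_j\otimes h_j$ and $\|h\|_A^2=\langle h,Ah\rangle$. Then

$$\eta\|h\|^2_{V_m^{-1}}=\min_{a\in\mathbb R^m}\Big\{\eta\|a\|_2^2+\Big\|h-\sum_i a_ih_i\Big\|^2\Big\},\tag{3}$$

with minimiser $a_i=\langle h_i,V_m^{-1}h\rangle$, and

$$\det\big(I+\eta^{-1}[\langle h_i,h_j\rangle]_{i,j}\big)=\prod_i\big(1+\|h_i\|^2_{V_{i-1}^{-1}}\big).\tag{4}$$

The algorithm works on a finite *$\kappa$-net* $\mathcal U_0\subset\mathcal U$, meaning that every $\phi_c(u)$ is within distance $\kappa$ of $\phi_c(\mathcal U_0)$. For $\delta\in(0,1]$, set

$$\ell=\log(8n/\delta),\qquad L=\ell+\log|\mathcal U_0|,\qquad\lambda=1+\sigma^2L/b^2 .$$

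If $\mathcal U$ is bounded and $c$ is Hölder, we can take $\kappa=1/(Bn)$ and $L=O(\log(n/\delta))$, with a constant depending on $c$, $\mathcal U$ and $B$.

### 4.1 A TWO-STAGE ELIMINATION ALGORITHM

Each phase first learns the embedding without using rewards. It then collects rewards until the states actually observed cover the estimated embeddings.

**Algorithm 1: Conditional Mean Embeddings Phased Elimination (CME-PE).** Start with $A=\mathcal U_0$ and stop after round $n$. For $j=1,\dots,\lceil\log_2n\rceil$, run the following phase with $\epsilon=2^{-j}$.

*Stage 1.*

1. Set $V=(\epsilon/B)^2I$. While some $z\in A$ has $\|\phi_c(z)\|_{V^{-1}}>1$, declare it an *anchor* and add $\phi_c(z)\otimes\phi_c(z)$ to $V$. Call the anchors $z_1,z_2,\dots$
2. At each $z_i$, draw $r_0=\lceil2L/\epsilon\rceil$ pairs of states $(x,x')$. Let $\hat v_i$ be the average of $\frac12\|\phi_k(x)-\phi_k(x')\|_k^2$.
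3. Draw $r_i=\lceil2L(\hat v_i+2\epsilon)/\epsilon^2\rceil$ further states at each $z_i$, with average feature $\bar\phi_i$. Set
$$\hat\vartheta(u)=\sum_ia_i(u)\bar\phi_i,\qquad a_i(u)=\langle\phi_c(z_i),V^{-1}\phi_c(u)\rangle_c .$$

*Stage 2.*

4. Set $W=\lambda I$. While $S=\{u\in A:\sqrt\lambda\,\|\hat\vartheta(u)\|_{W^{-1}}>4\epsilon\}$ is nonempty, and for at most $n$ rounds, play a uniformly random $u_t\in S$ and add $\phi_k(x_t)\otimes\phi_k(x_t)$ to $W$.
5. Set $\hat g(u)=\langle W^{-1}\sum_ty_t\phi_k(x_t),\hat\vartheta(u)\rangle_k$, summing over the rounds of step 4. Keep only those $u\in A$ with $\hat g(u)\ge\max_A\hat g-20b\epsilon$.

If rounds remain after the last phase, play any control in $A$.

The plug-in estimate in step 5 and the width in step 4 have the form used by Chowdhury et al. (2020, Lemma 5). Estimating variances by replication is familiar from Makarova et al. (2021). Random sampling of unresolved actions follows the treatment of unknown feedback graphs by Cohen et al. (2016).

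**Computational complexity:** No anchor can be selected twice, and every step can be written with Gram matrices. The running time is therefore polynomial in $n$ and $|\mathcal U_0|$. The net may be exponentially large in $d$.

## 5 THEORETICAL RESULTS

Sections 5.1–5.3 analyse one phase, conditionally on the history at its start. For the analysis, we let the phase containing round $n$ run to completion, with $\zeta_t=0$ for $t>n$. In this section $\lesssim$ hides only absolute constants.

### 5.1 LEARNING THE EMBEDDING

Define the information gain, with repeated points allowed, by

$$\gamma_{c,n}(\eta)=\sup_{u_1,\dots,u_n}\tfrac12\log\det\big(I+\eta^{-1}[c(u_i,u_j)]_{i,j}\big).$$

Define $\gamma_{k,n}$ and $\gamma_{\vartheta,n}$ in the same way for the kernels $k$ and $\langle\vartheta(u),\vartheta(u')\rangle_k$.

**Theorem 1.** *With probability at least $1-4e^{-\ell}$, each anchor is played at most $13L(v+\epsilon)/\epsilon^2$ times in Stage 1, and*

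$$\max_{u\in A}\|\hat\vartheta(u)-\vartheta(u)\|_k\le3\epsilon.\tag{5}$$

*Moreover, let $\eta>0$ and $\bar\gamma=1+\gamma_{c,n}(\eta)$. If $3\bar\gamma\le n$ and $\epsilon^2\ge6\eta B^2\bar\gamma/n$, there are at most $3\bar\gamma$ anchors.*

*Proof.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply Chernoff's bound to $X=\|\phi_k(x)-\phi_k(x')\|_k^2/4$, which has mean $v(z_i)/2$. Except with probability $2|A|e^{-L}\le2e^{-\ell}$,

$$v(z_i)/2-\epsilon\le\hat v_i\le2v(z_i)+\epsilon\quad\text{for all }i.$$

On this event $2r_0+r_i\le13L(v+\epsilon)/\epsilon^2$ and $r_i\ge\max\{Lv(z_i)/\epsilon^2,\,4L/\epsilon\}$. Condition on step 2 and fix $u\in A$.

By (3) and the stopping rule in step 1, $\|a(u)\|_2\le1$ and $\|\phi_c(u)-\sum_ia_i(u)\phi_c(z_i)\|_c\le\epsilon/B$. Applying $\Theta$ shows that $\hat\vartheta(u)$ has bias at most $\epsilon$.

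Its fluctuation is a sum of independent centred vectors. Each has norm at most $M=\epsilon/(2L)$, and their total variance is $\sum_ia_i(u)^2v(z_i)/r_i\le\epsilon^2/L=:s^2$. By the Hilbert-space Bernstein inequality (Pinelis, 1994, Theorem 3.4), such a sum has norm at least $t$ with probability at most $2\exp(-t^2/(2s^2+2Mt/3))$. At $t=2\epsilon$ this is at most $2e^{-L}$. A union bound over $A$ proves (5).

For the last claim, let $m=\lfloor3\gamma_{c,n}(\eta)\rfloor+1\le3\bar\gamma$. Suppose that step 1 produces $m$ anchors, with Gram matrix $C_m$. Repeat each of them $r=\lfloor n/m\rfloor\ge n/(6\bar\gamma)\ge\eta B^2/\epsilon^2$ times. By (4),

$$2\gamma_{c,n}(\eta)\ge\log\det(I+r\eta^{-1}C_m)\ge\log\det(I+B^2\epsilon^{-2}C_m)>m\log2,$$

which contradicts the choice of $m$. □

### 5.2 CONCENTRATION BOUND

**Lemma 2.** *Condition on a Stage 1 outcome satisfying (5). With probability at least $1-2e^{-\ell}$, if Stage 2 ends with $S=\emptyset$, then $\max_{A}|\hat g-g|\le10b\epsilon$.*

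*Proof.* Let $\mathcal Z$ be the whole sequence of controls and states in Stage 2. Let $\mathcal G_t$ be the history up to and including $x_t$, but not $y_t$. Step 4 never reads a reward, so the conditional law of $\mathcal Z$ given $(\mathcal G_t,\zeta_t)$ depends only on $\mathcal G_t$. Hence $\zeta_t$ and $\mathcal Z$ are independent given $\mathcal G_t$. The noise sequence therefore remains conditionally $\sigma$-sub-Gaussian after conditioning on $\mathcal Z$.

Fix $u\in A$. The weights $\omega_t=\langle\phi_k(x_t),W^{-1}\hat\vartheta(u)\rangle_k$ are determined by $\mathcal Z$. Except with probability $2e^{-L}$,

$$\Big|\sum_t\omega_t\zeta_t\Big|\le\sigma\sqrt{2L}\,\|\omega\|_2\le b\sqrt{2\lambda}\,\|\omega\|_2 .$$

Put $h=\sum_t\omega_t\phi_k(x_t)-\hat\vartheta(u)$. If $S=\emptyset$, then (3) gives $\lambda\|\omega\|_2^2+\|h\|_k^2\le16\epsilon^2$. Now

$$\hat g(u)-g(u)=\sum_t\omega_t\zeta_t+\langle f,h\rangle_k+\langle f,\hat\vartheta(u)-\vartheta(u)\rangle_k .$$

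By Cauchy–Schwarz and (5), its absolute value is at most $(4\sqrt3+3)b\epsilon\le10b\epsilon$. Take a union bound over $A$. □

### 5.3 THE COST OF LEARNING THE OBJECTIVE

For a finitely supported distribution $\pi$ on $\mathcal U$, let $P_\pi=\sum_u\pi(u)P_u$ and $\Sigma_\pi=\int\phi_k\otimes\phi_k\,dP_\pi$. Define

$$\mathcal C(\rho)=\sup_\pi\mathbb E_{u\sim\pi}\|\vartheta(u)\|^2_{(\Sigma_\pi+\rho I)^{-1}},\qquad\Gamma_n=\min\big\{\gamma_{\vartheta,n}(\lambda)+\ell/\lambda,\ L\,\mathcal C(\lambda/n)\big\}.$$

**Lemma 3.** *We have $\gamma_{\vartheta,n}(\lambda)\le\min\{\gamma_{k,n}(\lambda),\gamma_{c,n}(\lambda/B^2)\}$ and $\mathcal C(\rho)\le1+\sup_\pi\mathbb E_{u\sim\pi}\chi^2(P_u\|P_\pi)$. If the $P_u$ have densities $p_u\le\bar p$, then $\mathcal C(\rho)\le\int\bar p$.*

*Proof.* The determinant in (4) is symmetric in the $h_i$ and convex in the last one, so it is convex in each. Jensen's inequality with independent $x_i\sim P_{u_i}$ gives $\gamma_{\vartheta,n}\le\gamma_{k,n}$. Every Gram matrix of $\vartheta=\Theta\phi_c$ is dominated by $B^2$ times that of $\phi_c$, which gives the other comparison.

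For $\pi(u)>0$, Cauchy–Schwarz gives $\langle h,\vartheta(u)\rangle_k^2\le\langle h,\Sigma_\pi h\rangle_k\int(dP_u/dP_\pi)^2dP_\pi$ for every $h$. This proves the chi-squared bound. The last claim follows from $\sum_u\pi(u)p_u^2\le\bar p\sum_u\pi(u)p_u$. □

The next lemma is the main step. Stage 2 updates $W$ with random states, but it must reduce the uncertainty about their means.

**Lemma 4.** *Condition on a Stage 1 outcome satisfying (5). With probability at least $1-2e^{-\ell}$, Stage 2 lasts $T\le72\lambda\Gamma_n/\epsilon^2$ rounds.*

*Proof.* Number its rounds from one, and let $W_t,S_t$ be the values after round $t$. Since $W_t\succeq\lambda I$, (5) implies

$$\|\vartheta(u)\|^2_{W_t^{-1}}>\theta:=\epsilon^2/\lambda\qquad\text{for all }u\in S_t.\tag{6}$$

*Information gain bound.* Write $\gamma=\gamma_{\vartheta,n}(\lambda)$, $\vartheta_t=\vartheta(u_t)$ and $\xi_t=\phi_k(x_t)-\vartheta_t$. Set

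$$G_t=\lambda I+\sum_{i\le t}\vartheta_i\otimes\vartheta_i,\qquad Z_t=\sum_{i\le t}\xi_i\otimes\vartheta_i,$$
$$w_t=\|\vartheta_t\|^2_{G_{t-1}^{-1}}\le1,\qquad p_t=Z_{t-1}G_{t-1}^{-1}\vartheta_t .$$

Insert the weights $a_i=\langle\vartheta_i,G_{t-1}^{-1}\vartheta_t\rangle_k$ into (3) for $W_{t-1}$. They are optimal for $G_{t-1}$, and $\sum_{i<t}a_i\xi_i=p_t$. Therefore

$$\lambda\|\vartheta_t\|^2_{W_{t-1}^{-1}}\le2\lambda w_t+2\|p_t\|_k^2.\tag{7}$$

We control $p_t$ by a Hilbert-valued form of a recursion of Lai and Wei (1982). For $Q_t=\operatorname{tr}(Z_tG_t^{-1}Z_t^*)\ge0$, the Sherman–Morrison formula gives

$$Q_t-Q_{t-1}=\frac{2\langle\xi_t,p_t\rangle_k-\|p_t\|_k^2+w_t\|\xi_t\|_k^2}{1+w_t}.$$

Let $\Pi=\sum_{t\le T}\|p_t\|_k^2/(1+w_t)$. Given the past and $u_t$, Hoeffding's lemma shows that $\langle\xi_t,p_t\rangle_k$ is $\|p_t\|_k$-sub-Gaussian. By Ville's inequality, with probability at least $1-e^{-\ell}$,

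$$\frac12\sum_{t\le T}\frac{\langle\xi_t,p_t\rangle_k}{1+w_t}\le\frac\Pi8+\ell .$$

By (4), $\sum_tw_t/(1+w_t)\le2\gamma$, and so $\sum_tw_t\le4\gamma$. Summing the recursion and using $\|\xi_t\|_k\le2$ gives $\Pi\le\Pi/2+4\ell+8\gamma$. Now (6) and (7) yield

$$T\epsilon^2\le8\lambda\gamma+4\Pi\le72(\lambda\gamma+\ell).$$

*Capacity bound.* Write $\mathcal C=\mathcal C(\lambda/n)$. We show that $T\le16L\mathcal C/\theta$ with probability at least $1-e^{-\ell}$. This is immediate if $S_0=\emptyset$ or $n\le2\mathcal C/\theta$, so assume neither holds.

In the spirit of randomly pivoted Cholesky (Chen et al., 2022), we track a residual trace, $\Phi_t=\sum_{u\in S_t}\|\vartheta(u)\|^2_{W_t^{-1}}$. Suppose $S_t\ne\emptyset$. Let $\pi$ be uniform on $S_t$, and put $h_u=W_t^{-1}\vartheta(u)$ and $q=\Phi_t/|S_t|>\theta$. Cauchy–Schwarz and $\lambda\|h_u\|_k^2\le\langle\vartheta(u),h_u\rangle_k$ give

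$$q^2=\big(\mathbb E_\pi\langle\vartheta(u),h_u\rangle_k\big)^2\le\mathcal C\,\big(\mathbb E_\pi\langle h_u,\Sigma_\pi h_u\rangle_k+q/n\big).$$

Hence $\mathbb E_\pi\langle h_u,\Sigma_\pi h_u\rangle_k\ge q\theta/(2\mathcal C)$.

The next state has law $P_\pi$ and satisfies $\|\phi_k(x_{t+1})\|_{W_t^{-1}}\le1$. Also $S_{t+1}\subset S_t$. Sherman–Morrison therefore gives

$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-\frac12\sum_{u\in S_t}\langle h_u,\Sigma_\pi h_u\rangle_k\le\Big(1-\frac\theta{4\mathcal C}\Big)\Phi_t .$$

In particular $\theta\le4\mathcal C$. Set $\Phi_t=0$ once $S_t$ is empty. Since $\Phi_0\le|A|/\lambda$, (6) and Markov's inequality imply

$$\mathbb P(T>t)\le|A|\,\epsilon^{-2}e^{-t\theta/(4\mathcal C)}.$$

As $\epsilon^{-2}\le4n^2\le e^{2\ell}$, this is at most $e^{-\ell}$ for $t=\lceil12L\mathcal C/\theta\rceil\le16L\mathcal C/\theta$. □

### 5.4 REGRET BOUND OF CME-PE

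**Theorem 5.** *With probability at least $1-\delta$, simultaneously for all $\eta>0$ and with $\bar\gamma=1+\gamma_{c,n}(\eta)$, CME-PE satisfies*

$$R_n\lesssim\sqrt{(b^2+\sigma^2L)\,\Gamma_n\,n}\;+\;b\sqrt{(vL+\eta B^2)\,\bar\gamma\,n}\;+\;bL\bar\gamma\log n\;+\;bB\kappa n .$$

*The third term can be deleted if $v$ is replaced by $1$ in the second.*

*Proof.* There are at most $n$ phases. In each, the events of Theorem 1 and Lemmas 2 and 4 fail with total probability at most $8e^{-\ell}=\delta/n$. Assume they all hold. We may also assume $3\bar\gamma\le n$, because $R_n\le2bn$.

Since $\|g\|_c\le bB$, comparing with the best control in $\mathcal U_0$ loses at most $bB\kappa n$. By Lemma 2, that control is never eliminated, and the survivors of phase $j$ are within $40b\epsilon_j$ of it, where $\epsilon_j=2^{-j}$. Each round of phase $j$ thus costs at most $80b\epsilon_j$. The rounds after the last phase cost at most $40b$ in total.

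For Stage 2, split the phases at $\epsilon'=\sqrt{\lambda\Gamma_n/n}$. Those with $\epsilon_j<\epsilon'$ cost at most $80bn\epsilon'$ together. By Lemma 4, the others cost $\lesssim\sum_{\epsilon_j\ge\epsilon'}b\lambda\Gamma_n/\epsilon_j\lesssim bn\epsilon'$. This gives the first term.

For Stage 1, split at $\epsilon''=\sqrt{(vL+6\eta B^2)\bar\gamma/n}$. By Theorem 1, the cost is

$$\lesssim bn\epsilon''+bL\bar\gamma\sum_{\epsilon_j\ge\epsilon''}\frac{v+\epsilon_j}{\epsilon_j}\lesssim bn\epsilon''+bL\bar\gamma\log n .$$

For the final claim, define $\epsilon''$ with $1$ in place of $v$ and use $v+\epsilon_j\le2$. □

**Interpretation of the bound:** The noise enters only through the first term, and Lemma 3 bounds that term without reference to $\gamma_{c,n}$. For example, let $P_u=N(m(u),\tau^2I)$ with $m(u)\in[0,1]^D$. Then $\mathcal C(\rho)\le(1+1/(\tau\sqrt{2\pi}))^D$, so the first term is $O((b+\sigma)L\sqrt n)$ for any admissible kernels.

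**Comparison with kernel bandit algorithms:** Taking $\eta=\lambda/B^2$ and $\kappa=1/(Bn)$ gives

$$R_n\lesssim\sqrt{(b^2+\sigma^2)L\,(1+\gamma_{c,n}(\lambda/B^2))\,n}.$$

This is (2) with a tuned regulariser. Theorem 5 is smaller when $\Gamma_n\ll\gamma_{c,n}$ and either $\sigma\gg b$ or $v\ll1$.

**Comparison with CME-UCB:** For Hölder $c$, Theorem 5 replaces a factor $\sqrt{\gamma_{c,n}}$ in both terms of (1) by $\sqrt{\log(n/\delta)}$. For arbitrary $c$, the following net can be used.

**Proposition 6.** *If $0<\gamma:=\gamma_{c,n}(\eta)\le n/2$, there is a $\kappa$-net with $\kappa=7\sqrt{\eta\gamma/n}$ and $\log|\mathcal U_0|\le5\gamma$.*

*Proof.* Let $\theta=4\gamma/n$. Starting from $V=\eta I$, add $\phi_c(u)\otimes\phi_c(u)$ whenever $\|\phi_c(u)\|^2_{V^{-1}}>\theta$. By (4) and $\log(1+\theta)\ge\theta/2$, this stops before $n$ steps.

All features then lie in an ellipsoid with semi-axes $\sqrt{\theta\eta\mu_i}$, where $\mu_i\ge1$ and $\prod_i\mu_i\le e^{2\gamma}$. At most $2\gamma/\log2$ axes have $\mu_i>2$. By comparing volumes, the projection onto these axes is covered by at most $\prod_{\mu_i>2}3\sqrt{\mu_i}\le e^{5\gamma}$ balls of radius $\sqrt{\theta\eta}$. The orthogonal component has norm at most $\sqrt{2\theta\eta}$. Balls with the same centres and radius $\sqrt{3\theta\eta}$ therefore cover all features. Choose one feature from each ball that contains one. □

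With this net $L\le\ell+5\gamma_{c,n}$. The information gain of a fixed nonzero kernel is at least of order $\log n$. So for fixed $B$, $\delta$ and regularisers, Theorem 5 implies (1) without any additional assumption.

## 6 APPLICATION TO MATÉRN KERNELS

Let $\mathcal U=[0,1]^d$ and $\mathcal X=[0,1]^D$, and let $c,k$ be unit-variance Matérn kernels of smoothness $\nu_c,\nu_k>0$. Their RKHS norms are equivalent to the Sobolev norms of orders $s=\nu_c+d/2$ and $r=\nu_k+D/2$ (Kanagawa et al., 2018). Put

$$\alpha_c=\frac{\nu_c}d,\quad\alpha_k=\frac{\nu_k}D,\quad\alpha=\max\{\alpha_c,\alpha_k\},\quad\beta_c=\frac{\alpha_c}{2\alpha_c+1},\quad\beta=\frac\alpha{2\alpha+1}.$$

Let $v_n=n^{-\alpha_c/(1+\alpha_c)}$. For $v>0$, the condition $v\ge v_n$ is equivalent to $(v/n)^{\beta_c}\le v$. From now on, constants may depend on the kernels, and those in upper bounds on regret may also depend on $B$.

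**Corollary 7.** *Let $\bar v=\max\{v,v_n\}$. With $\delta=1/n$ and a grid with $\kappa=1/(Bn)$, CME-PE satisfies*

$$\mathbb ER_n\lesssim bn\log^2n\,\bigg[\Big(\frac{\bar v}n\Big)^{\beta_c}+\Big(\frac{b^2+\sigma^2}{b^2n}\Big)^{\beta}\bigg].$$

*With $\bar v$ replaced by $1$, the factor $\log^2n$ can be replaced by $\sqrt{\log n}$.*

*Proof.* Sobolev functions on the cube extend boundedly to a larger torus. Hence $c$ is dominated, in the positive semidefinite order, by a multiple of a periodic kernel with Fourier weights $(1+|\omega|)^{-2s}$. Hadamard's inequality in the Fourier basis gives, for all $\eta>0$,

$$\gamma_{c,n}(\eta)\lesssim\sum_{\omega\in\mathbb Z^d}\log\big(1+n\eta^{-1}(1+|\omega|)^{-2s}\big)\lesssim(n/\eta)^{1-2\beta_c}.$$

The same argument applies to $k$, so Lemma 3 gives $\gamma_{\vartheta,n}(\lambda)\lesssim(n/\lambda)^{1-2\beta}$. The first term in Theorem 5 is therefore $\lesssim bn(\lambda/n)^\beta+b\sqrt{\ell n}$.

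For the other terms take $\eta=\bar v$. Then $\sqrt{\bar v\bar\gamma n}\lesssim n(\bar v/n)^{\beta_c}$, and $\bar\gamma$ obeys the same bound because $\bar v\ge v_n$. The failure event contributes at most $2b$. The last claim follows from that of Theorem 5 with $\eta=1$. □

## 7 MATCHING LOWER BOUNDS

A kernel bandit lower bound does not transfer directly to this setting. A hard instance must route many controls to many distinct states by means of *probability* measures, while mapping every function in $\mathcal H_k$ into $\mathcal H_c$. A smooth deterministic map cannot fill the state space when $D>d$. We instead use a space-filling tree whose displacements are cancelled, to high polynomial order, by small probability masses.

### 7.1 A HARD CONDITIONAL DISTRIBUTION

We use two standard Sobolev estimates.

**(S1)** Suppose the functions $\psi_w$ have disjoint supports, each of volume at most $V$. Suppose their derivatives of each order $0\le i\le\lceil s\rceil$ are $O(\tau^{-i})$, where $\tau\le1$. Then $\|\sum_wa_w\psi_w\|_{H^s}\lesssim V^{1/2}\tau^{-s}\|a\|_2$. This follows by interpolation between $L^2$ and $H^{\lceil s\rceil}$, and holds likewise for $H^r(\mathcal X)$.

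**(S2)** On a cube $X\subset\mathcal X$ of side $R$, every $h\in H^r$ is within uniform distance $O(R^{\nu_k}|h|_{H^r(X)})$ of a polynomial of degree at most $\lceil r\rceil$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding and scaling. If each point lies in at most $m$ cubes of a family, their squared seminorms sum to $O(m\|h\|_k^2)$.

**Proposition 8.** *Let $N=2^{dD}$ and $M=N^J$ for an integer $J\ge1$. There is a family $(P_u)$ with $\|\Theta\|_{\rm op}\lesssim1$, together with $M$ controls $u_w$ and $M$ states $x_w$, such that $P_{u_w}(\{x_w\})\ge1/2$. The states are $\varrho$-separated in the maximum norm, where*

$$\varrho^{\nu_k}\gtrsim\begin{cases}M^{-\alpha},&\alpha_c\ne\alpha_k,\\ M^{-\alpha}J^{-(2r+2s+1)},&\alpha_c=\alpha_k.\end{cases}$$

*Proof.* For $1\le i\le J$ put $\epsilon_i=\frac18\min\{i,J+1-i\}^{-2}$. Then $\sum_i\epsilon_i<1/2$ and $\epsilon_i/\epsilon_j\le(1+|i-j|)^2$. Consider an $N$-ary tree of depth $J$ with root $o$. Write $|w|$ for the depth of a node $w$ and $w'$ for its parent.

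*Controls.* Let $U_o=\mathcal U$. Split each cube at depth $i-1$ into $N$ congruent cubic cells. Shrink each cell about its centre by the factor $1-\epsilon_i$ to obtain the cubes $U_w$ at depth $i$. Their sides are at least $2^{-Di-1}$.

Choose smooth functions $\psi_w\in[0,1]$, equal to one on $U_w$ and supported inside its cell, varying on the scale $\epsilon_i2^{-Di}$. By (S1),

$$\Big\|\sum_{|w|=i}a_w\psi_w\Big\|_c\lesssim\epsilon_i^{-s}N^{i\alpha_c}\|a\|_2.\tag{8}$$

*States.* Take a cube of side $H$, to be chosen, centred in $\mathcal X$. Split it recursively into $N$ congruent cubes, and let $x_w$ be the centres. At depth $i$ they form a grid of spacing $\varrho_i=H2^{-di}$.

*Cancelling moments.* Fix a tensor grid $Z\subset[-1,1]^D$ with $\lceil r\rceil+1$ points per side and Lagrange polynomials $L_z$. Choose $K\ge1$ so that every $L_z$ is $K/|Z|$-Lipschitz on $[-4,4]^D$ in the maximum norm. Put $R_i=K\varrho_{i-1}/\epsilon_i$. For $j>i$,

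$$R_j/R_i\le2^{-(j-i)}(1+j-i)^2<3 .$$

Let $\upsilon_i$ be the uniform distribution on $R_iZ$, and define

$$\Lambda_i=\Big(1-\sum_{j=1}^J\epsilon_j\Big)\delta_0+\sum_{j>i}\epsilon_j\upsilon_j,\qquad\mathcal I_i\mu=\sum_{z\in Z}\Big(\int L_z(x/R_i)\,d\mu(x)\Big)\delta_{R_iz}.$$

The signed measures $\mu$ and $\mathcal I_i\mu$ have the same moments up to degree $\lceil r\rceil$.

Write $\mathsf T_x$ for translation by $x$. Set $Q_o=\mathsf T_{x_o}\Lambda_0$ and, for $|w|=i\ge1$,

$$\rho_w=\mathsf T_{x_w-x_{w'}}\Lambda_i-\Lambda_i,\qquad\mu_w=\mathsf T_{x_{w'}}(\rho_w-\mathcal I_i\rho_w),\qquad Q_w=Q_{w'}+\mu_w .$$

Both measures defining $\rho_w$ have mass at most one and are supported in $[-4R_i,4R_i]^D$. The shift between them is at most $\varrho_{i-1}$. Each coefficient of $\mathcal I_i\rho_w$ is therefore at most $K\varrho_{i-1}/(|Z|R_i)=\epsilon_i/|Z|$, so $\mathcal I_i\rho_w\le\epsilon_i\upsilon_i$. Since $\Lambda_{i-1}=\Lambda_i+\epsilon_i\upsilon_i$, induction on the depth gives

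$$Q_w\ge\mathsf T_{x_{w'}}(\Lambda_i+\epsilon_i\upsilon_i+\rho_w-\mathcal I_i\rho_w)\ge\mathsf T_{x_w}\Lambda_i\ge\tfrac12\delta_{x_w}.$$

Each $\mu_w$ has total mass zero, so every $Q_w$ is a probability measure.

The measure $\mu_w$ is supported in $X_w=x_{w'}+[-4R_i,4R_i]^D$. All these cubes, and the support of $Q_o$, lie in $\mathcal X$ if $H\le H_0:=1/(200K)$. Define

$$P_u=Q_o+\sum_{w\ne o}\psi_w(u)\mu_w .$$

The nodes with $\psi_w(u)>0$ form a path from the root, and $\psi_w(u)=1$ on all but possibly the last. Thus $P_u$ is either $Q_o$ or a convex combination of some $Q_{w'}$ and $Q_w$. For a leaf $w$ and any $u_w\in U_w$, we have $P_{u_w}=Q_w$.

*Operator norm.* Each $\mu_w$ has total variation at most two and annihilates polynomials of degree at most $\lceil r\rceil$. At depth $i$, each point lies in $O(\epsilon_i^{-D})$ of the cubes $X_w$. By (S2),

$$\Big(\sum_{|w|=i}\Big|\int h\,d\mu_w\Big|^2\Big)^{1/2}\lesssim\epsilon_i^{-D/2}R_i^{\nu_k}\|h\|_k\lesssim\epsilon_i^{-r}H^{\nu_k}N^{-i\alpha_k}\|h\|_k .$$

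Combining this with (8) gives

$$\|Ph\|_c\lesssim(1+H^{\nu_k}E)\|h\|_k,\qquad E=\sum_{i=1}^J\epsilon_i^{-r-s}N^{i(\alpha_c-\alpha_k)}.$$

If $\alpha_c<\alpha_k$, then $E\lesssim1$. If $\alpha_c>\alpha_k$, then $E\lesssim M^{\alpha_c-\alpha_k}$. In the case of equality, $E\lesssim J^{2r+2s+1}$. Choose $H^{\nu_k}=H_0^{\nu_k}/(1+E)$. The leaves then have the required separation, because $\varrho_J^{\nu_k}=H^{\nu_k}M^{-\alpha_k}$. □

### 7.2 MINIMAX REGRET

The next lemma is the usual change-of-measure argument, as in Scarlett et al. (2017).

**Lemma 9.** *Consider $M\ge8$ instances whose mean rewards are $G_j\ge0$ up to additive constants, with $\sum_jG_j\le\Delta$ and $\sup G_j\ge\Delta/2$. Suppose that at every control, the one-round Kullback–Leibler divergences from a fixed reference instance to these $M$ instances sum to at most $M/(32n)$. Then every algorithm has expected regret at least $n\Delta/4$ on one of them.*

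*Proof.* Let $Y_j=\sum_tG_j(u_t)\in[0,n\Delta]$, and let $\mathbb E_0$ refer to the reference instance. Pinsker's inequality, the chain rule and Jensen's inequality give

$$\frac1M\sum_j\mathbb E_jY_j\le\frac1M\sum_j\mathbb E_0Y_j+n\Delta\sqrt{1/64}\le\frac{n\Delta}4 .$$

The expected regret on instance $j$ is at least $n\Delta/2-\mathbb E_jY_j$. □

Let $R_n^*(v)$ be the minimax expected regret over the instances of Section 3 with $N(0,\sigma^2)$ noise and state variance at most $v$. Thus $R_n^*(1)$ places no restriction on the variance. For $\sigma>0$ write $n_\sigma=nb^2/\sigma^2$.

**Theorem 10.** *There is a constant $B_0$, depending only on the kernels, such that the following hold for $B\ge B_0$. In (b)–(d), assume $b\le\sigma\le b\sqrt n$.*

*(a) For all $\sigma\ge0$ and $v\in[v_n,1]$, we have $R_n^*(v)\gtrsim bn(v/n)^{\beta_c}$.*

*(b) If $\alpha_c\ne\alpha_k$, then $R_n^*(1)\gtrsim bn\,n_\sigma^{-\beta}$. If $\alpha_c=\alpha_k$, the same holds up to a power of $\log n$.*

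*(c) If $D\le d$ and $r\ge s$, then $R_n^*(0)\gtrsim bn\,n_\sigma^{-\beta}$.*

*(d) Every algorithm that ignores the states has worst-case expected regret $\gtrsim bn\,n_\sigma^{-\beta_c}$. If $\nu_k>\lceil s\rceil$, this holds already over instances with $v=0$.*

*Proof.* (a) Fix distinct states $x_0,x_1$ and an admissible $f$ with $f(x_0)=0$ and $f(x_1)\asymp b$. Let $\psi_1,\dots,\psi_M$ be disjointly supported copies of a smooth bump $\psi\ge0$ of height one, scaled to width of order $M^{-1/d}$. By (S1), $\|\psi_j\|_c\lesssim M^{\alpha_c}$.

Take $M=8\lceil(n/v)^{1-2\beta_c}\rceil$ and let $p$ be a small constant multiple of $(v/n)^{\beta_c}$, so that $p\le v/4$. In instance $j$, the state is $x_1$ with probability $v/4+p\psi_j(u)$ and is $x_0$ otherwise. The reference instance has $p=0$.

Since $\|\phi_k(x_1)-\phi_k(x_0)\|_k^2\le2$, the state variance is at most $v$. Also $\|\Theta\|_{\rm op}\lesssim1+pM^{\alpha_c}\lesssim1$. Only the states contribute to the divergences, whose sum is at most $8p^2/v\le M/(32n)$. Apply Lemma 9 with $\Delta=pf(x_1)$.

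(b) Use Proposition 8 with the smallest $M=N^J\ge8n_\sigma^{1-2\beta}$, so that $M^{-\alpha}\asymp n_\sigma^{-\beta}$. Let $f_w\ge0$ be a smooth bump of height $\Delta$ at $x_w$, supported in the open cube of side $\varrho$ around it. By (S1), $\|f_w\|_k\lesssim\Delta\varrho^{-\nu_k}$.

Take $\Delta$ to be a small multiple of $bn_\sigma^{-\beta}$, divided by $J^{2r+2s+1}$ if $\alpha_c=\alpha_k$. Then $\|f_w\|_k\le b$. The supports are disjoint, so $\sum_wPf_w\le\Delta$, while $Pf_w(u_w)\ge\Delta/2$. With $f=0$ as reference, the divergences sum to

$$\frac1{2\sigma^2}\sum_w\int f_w^2\,dP_u\le\frac{\Delta^2}{2\sigma^2}\le\frac M{32n}.$$

Lemma 9 applies, and $J\lesssim\log n$.

(c) Here $\alpha=\alpha_k$. Let the state be the first $D$ coordinates of $u$. The operator $P:H^r\to H^s$ is then bounded. Repeat (b) with a grid of $M$ states of spacing $M^{-1/D}$.

(d) Use the instances of (a) with $v=1$, but take $M=8\lceil n_\sigma^{1-2\beta_c}\rceil$ and let $p$ be a small multiple of $n_\sigma^{-\beta_c}$. Each reward distribution is a Gaussian mixture with weight at least $1/2$ on $N(0,\sigma^2)$. Bounding the divergence of the rewards by their chi-squared divergence gives

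$$\mathrm{KL}_j(u)\le2p^2\psi_j(u)^2\big(e^{f(x_1)^2/\sigma^2}-1\big)\le4p^2\psi_j(u)^2b^2/\sigma^2 .$$

Lemma 9, applied to the rewards alone, proves the first claim.

For the second, keep $M$ and $p$, let the state be $p\psi_j(u)e_1$, and let $f$ be a small multiple of $b$ times the first coordinate. The same bound on the divergences holds. Since $\nu_k>\lceil s\rceil$, Sobolev embedding and the chain rule give

$$\|h(p\psi(\cdot)e_1)-h(0)\|_{C^{\lceil s\rceil}}\lesssim p\|h\|_k .$$

Rescaling and (S1) yield $\|Ph\|_c\lesssim(1+pM^{\alpha_c})\|h\|_k\lesssim\|h\|_k$. These instances are therefore admissible, and Lemma 9 applies again. □

**Interpretation of the bound:** Fix $B\ge B_0$. For every pair of Matérn kernels and all $0\le\sigma\le b\sqrt n$, Corollary 7 and parts (a) and (b) give

$$R_n^*(1)=\tilde\Theta\bigg(b\,n^{1-\beta_c}+bn\Big(\frac{\sigma^2}{b^2n}\Big)^{\beta}\bigg).$$

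The gap is at most of order $\sqrt{\log n}$ when $\alpha_c\ne\alpha_k$. Under the conditions of (c), Corollary 7 is also tight, up to logarithms, for every variance $v\in[v_n,1]$.

For fixed $b,\sigma$ and unrestricted variance, the exponent of $n$ equals that of (2), and part (a) shows that no algorithm can lower it. Strong noise or small variance changes this. For example, take $d=3$, $\nu_c=3/2$, $D=1$, $\nu_k=7/2$ and $b=1$:

| Setting | Any algorithm ignoring states | CME-PE |
|---|---|---|
| Deterministic states, $\sigma=1$ | $\Omega(n^{3/4})$ | $\tilde O(n^{2/3})$ |
| Arbitrary states, $\sigma=n^{3/14}$ | $\Omega(n^{6/7})$ | $\tilde O(n^{3/4})$, minimax optimal |

With fixed regularisers, (1) gives no sublinear guarantee in either case.

## 8 CONCLUSION

The regret of optimising a conditional expectation splits into a cost for learning the embedding and a cost for learning the objective, and observation noise affects only the latter. CME-PE attains this split for arbitrary kernels without knowing the variance or the capacity of the conditional distribution. For Matérn kernels its worst-case regret is minimax optimal up to logarithmic factors. The exact rate under a variance constraint remains open for $v<v_n$, and outside the conditions of Theorem 10(c).
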